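# Minimax detection of monotone conditional mean dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance-based and kernel-based tests of conditional mean independence are reputed to work well for monotone relationships. We determine, up to constant factors, how many observations such relationships require, without assuming smoothness, additivity or sparsity. The response is scalar with $E\{(Y-EY)^2|X\}\le1$, and the alternatives satisfy $E|E(Y|X)-EY|\ge\varepsilon$, with $\varepsilon$ below an absolute constant. For a $p$-dimensional Gaussian predictor with well-conditioned covariance, and a regression function that is monotone in an unknown well-conditioned coordinate system, the minimax sample size is $p^{3/2}/(\varepsilon^2\log p)$ when $\varepsilon\ge2e^{-p/7}$. It is attained by the martingale difference divergence, and by the Gaussian and Laplace kernels with nonrandom bandwidths of the median order. For independent coordinates with arbitrary unknown marginals, and monotonicity in the observed coordinates, it is $p^{3/2}/(\varepsilon^2\log^2p)$, or $p/(\varepsilon^2\log^2p)$ if the directions are known. Tests based on logarithmic rank scores attain both orders. For a continuous Gaussian process predictor and a pointwise increasing regression functional there is a dichotomy, decided by an explicit covariance condition. Either no test is uniformly consistent, or the functional martingale difference divergence attains the parametric order $\varepsilon^{-2}$.

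**Keywords:** Conditional mean dependence; Monotone regression; Minimax testing; Functional data; Influence inequalities

## 1. Introduction

Let $Y$ be a real response with mean $\mu$, let $X$ be a random vector or curve, and write $m(x)=E(Y|X=x)$. We ask how many observations are needed to test

$$H_0: m(X)=\mu \text{ almost surely},\quad\text{versus}\quad H_1: m\text{ is monotone and }\Delta(m):=E|m(X)-\mu|\ge\varepsilon. \tag{1}$$

The standard tests of $H_0$ use the martingale difference divergence (MDD) of Shao and Zhang (2014), its functional version FMDD (Lee et al., 2020), or the kernel-based conditional mean dependence (KCMD) of Lai et al. (2021), which contains both. Chatterjee et al. (2026) give a recent proposal based on nearest neighbors. Shen et al. (2020) report that distance-based tests do particularly well for monotone relationships. Lai et al. (2021) start from this observation, and find in simulations that their kernel tests are close to the MDD test in monotone cases.

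Those comparisons involve a few simple regression functions, and the theory of Lai et al. (2021) concerns fixed alternatives and local alternatives in a fixed direction. A monotone function of many variables can be far more complicated. Almost all of its variation may lie in high-order interactions, and polynomially many observations do not suffice to estimate it (Blum et al., 1998). In high dimension, however, the MDD is approximately a sum of squared linear covariances (Zhang et al., 2018). It is therefore not clear whether these tests detect all monotone relationships at a reasonable cost, or whether another test does much better.

We answer both questions in the following settings. The precise conditions are in Section 3.

| Predictor | Regression function | Minimax sample size | Attained by |
|---|---|---|---|
| Well-conditioned Gaussian vector, $\varepsilon\ge2e^{-p/7}$ | Monotone in unknown well-conditioned coordinates | $p^{3/2}/(\varepsilon^2\log p)$ | MDD; Gaussian and Laplace KCMD |
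| Independent coordinates | Monotone in each coordinate | $p^{3/2}/(\varepsilon^2\log^2p)$ | KCMD with a rank score kernel |
| Independent coordinates | Increasing in each coordinate | $p/(\varepsilon^2\log^2p)$ | The same, with a score sum |
| Continuous Gaussian process | Pointwise increasing | $\varepsilon^{-2}$ or $\infty$ | FMDD, whenever finite |

So the reputation of the existing tests is justified in a strong sense: they are minimax optimal when the coordinate system is unknown. When it is known, they can be beaten. For standard Gaussian predictors, every rotation-invariant test loses a factor $\log p$, and a factor $\sqrt p\log p$ if the directions are also known.

Testing against a monotone sequence in one dimension was studied by Wei et al. (2019). In high dimension the closest work is in theoretical computer science. Blum et al. (1998) and O'Donnell and Wimmer (2013) determined the best advantage in weak learning of increasing Boolean functions. The third row, for binary predictors and constant $\varepsilon$, is close to their results. For testing uniformity of an increasing density on the cube, Rubinfeld and Servedio (2009) proved a lower bound of order $p/\log^2p$ and Adamaszek et al. (2010) an upper bound of order $p/\varepsilon^2$. To our knowledge, the other three rows, and the third for real-valued $m$, all small $\varepsilon$ and unknown marginals, are new.

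Our upper bounds for vectors use the influence inequalities of Kahn et al. (1988) and Talagrand (1994). We pass to continuous coordinates by the binary expansion of Bourgain et al. (1992); see also Keller (2011). The Gaussian inequality for sets is due to Keller et al. (2012) in the independent case, and we adapt the semigroup proof of Cordero-Erausquin and Ledoux (2012). A chain argument transfers these inequalities from sets to regression functions. The lower bounds start from the random disjunctions of Blum et al. (1998). We correct them so that their mean is additive, which lets us hide them by random reflections or rotations.

Section 2 bounds the dependence measures from below and gives the finite-sample properties of their estimator. Section 3 contains the minimax theorems and their consequences for the choice of kernel. Section 4 is a discussion, and the proofs are in the appendix.

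## 2. Monotone conditional mean dependence

### 2.1. Notations and formulation

The observations $(X_i,Y_i)$ are independent copies of $(X,Y)$. We assume throughout that

$$E\{(Y-\mu)^2|X\}\le1\quad\text{almost surely}. \tag{2}$$

This allows heteroskedastic errors and binary responses. It implies $|m(X)-\mu|\le1$. Truncation preserves monotonicity, so we may take this bound to hold everywhere. The distance $\Delta=\Delta(m)$ is the total variation norm of the signed measure $A\mapsto E\{(Y-\mu)I_A(X)\}$ from which Lai et al. (2021) build the KCMD.

Vectors are ordered coordinatewise and curves pointwise. A function is *increasing* if $x\le x'$ implies $m(x)\le m(x')$, and a set is increasing if its indicator is. We use three classes of Borel functions:

- $\mathcal M_\uparrow$ consists of the increasing functions.
- $\mathcal M_\pm$ consists of the functions $m_0(Dx)$, with $m_0$ increasing and $D$ diagonal with entries $\pm1$.
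- For $X\sim N(\xi,\Sigma)$ and $\kappa\ge1$, $\mathcal M_\kappa$ consists of the functions $m_0(Bx)$, with $m_0$ increasing and $B$ a square matrix satisfying $\kappa^{-1}I\preceq B\Sigma B^{\mathrm T}\preceq I$.

Let $\mathcal P_\kappa$ be the set of Gaussian laws on $\mathbb R^p$ with $\kappa^{-1}I\preceq\Sigma\preceq I$. For these laws $\mathcal M_\uparrow\subset\mathcal M_\pm\subset\mathcal M_\kappa$, and $\mathcal M_\kappa$ allows every orthogonal $B$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$, and let $\mathcal P$ be a set of predictor laws. A test *detects $\mathcal M$ at distance $\varepsilon$* if, for all joint laws that satisfy (2) and have predictor law in $\mathcal P$, it has size at most $\alpha$, and has power at least $1-\beta$ whenever $m\in\mathcal M$ and $\Delta(m)\ge\varepsilon$. The least sample size for which such a test exists is $n^*(\varepsilon;\mathcal M,\mathcal P)$.

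For a kernel $k$ and an independent copy $(X',Y')$, put

$$\mathrm{KCMD}(k)=E\{k(X,X')(Y-\mu)(Y'-\mu)\},\qquad h(k)=\{E\varphi^2(X,X')\}^{1/2},$$

where $\varphi(x,x')=k(x,x')-Ek(x,X')-Ek(X,x')+Ek(X,X')$. The distance kernel $k_d(x,x')=-\|x-x'\|$ gives the MDD and the FMDD. On $\mathbb R^p$ we consider, for a fixed $\theta\ge1$, the three kernels

$$k_d,\qquad e^{-\|x-x'\|/\sigma}\ \ (\theta^{-1}\le\sigma/\sqrt p\le\theta),\qquad e^{-\|x-x'\|^2/\sigma}\ \ (\theta^{-1}\le\sigma/p\le\theta). \tag{3}$$

On $\mathcal P_\kappa$, the population version of the median heuristic gives such bandwidths, with $\theta$ depending only on $\kappa$.

Positive constants $c,C$ may change from line to line. They depend only on $\alpha,\beta$, and on $\kappa,\theta$ where these occur. The relation $\asymp$ hides such constants. The standard normal distribution function is $\Phi$.

### 2.2. Lower bounds for the dependence measures

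In a Gaussian vector, every monotone relationship leaves a linear trace, and the kernels (3) pick it up.

**Proposition 1.** *Let $p\ge2$, let the law of $X$ belong to $\mathcal P_\kappa$, and let $m\in\mathcal M_\kappa$. Then*

$$\|\mathrm{cov}(X,Y)\|^2\ge c\,\Delta^2\,\frac{\log p}{p}.$$

*Put $s_k=1$ for the distance kernel and $s_k=p^{-1/2}$ for the other kernels in (3). If $p\ge3$, then $h(k)\le Cs_k$. If $\Delta\ge2e^{-p/7}$, then*

$$\mathrm{KCMD}(k)\ge c\,s_k\,\Delta^2\,\frac{\log p}{p^{3/2}}.$$

Nonlinear scores give a further factor $\log p$. Let $J=\lceil\tfrac12\log_2p\rceil$, and take any numbers satisfying

$$2^{-l-1}\le\pi^\pm_{jl}\le3\cdot2^{-l-1},\qquad j\le p,\ l\le J. \tag{4}$$

For $U$ uniform on $[0,1]^p$, define

$$g_j=\sum_{l=1}^J\{I(U_j>1-\pi^+_{jl})-I(U_j<\pi^-_{jl})\}. \tag{5}$$

These are coarse, truncated versions of the logistic score $\log\{U_j/(1-U_j)\}$.

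**Proposition 2.** *Let $p\ge2$, $X=U$ and $a_j=\mathrm{cov}(Y,g_j)$. Then $\mathrm{var}(g_j)\le C$. If $m\in\mathcal M_\uparrow$, then all $a_j\ge0$, and*

$$\sum_ja_j\ge c\Delta\log p\qquad\text{or}\qquad\max_ja_j\ge c\Delta p^{-1/8}.$$

*If $m\in\mathcal M_\pm$, then $\sum_ja_j^2\ge c\Delta^2(\log^2p)/p$.*

Now let $X$ be a Gaussian process on $[0,1]$ with continuous paths, not almost surely deterministic. Let $\sigma^2(t)=\mathrm{var}X(t)$, and put $\xi_t=\{X(t)-EX(t)\}/\sigma(t)$ for those $t$ with $\sigma(t)>0$. Define

$$r^2=\inf\Big\{\mathrm{var}\Big(\sum_iw_i\xi_{t_i}\Big):\ w_i\ge0,\ \sum_iw_i=1\Big\}, \tag{6}$$

where the sums are finite. The quantity $r^{-2}$ is a capacity of the kind that governs high excursions of Gaussian processes (Adler et al., 2014).

**Proposition 3.** *Suppose that $r>0$. There is a standard normal measurable function $Z$ of $X$ such that $\mathrm{cov}\{Y,I(Z>0)\}\ge cr\Delta$ for all $m\in\mathcal M_\uparrow$. Moreover, for the distance kernel of $L^2[0,1]$,*

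$$\mathrm{KCMD}(k_d)\ge c_X\Delta^2\qquad\text{for all }m\in\mathcal M_\uparrow,$$

*where $c_X>0$ depends only on the law of $X$.*

### 2.3. Empirical estimators and finite-sample properties

Let $n\ge4$, $c_{ij}=k(X_i,X_j)$ and $d_{ij}=Y_iY_j$. For $i\ne j$, the $\mathcal U$-centered version of $c_{ij}$ can be written as

$$C_{ij}=\frac1{(n-1)(n-2)}\sum_{s,t}(c_{ij}-c_{it}-c_{sj}+c_{st}), \tag{7}$$

with the sum over ordered pairs $s\ne t$ outside $\{i,j\}$. Define $D_{ij}$ from $d_{ij}$ in the same way. The statistic of Lai et al. (2021) and its wild bootstrap version are

$$S_n=\frac1{n-3}\sum_{i\ne j}C_{ij}D_{ij},\qquad S_n^*=\frac1{n-3}\sum_{i\ne j}\zeta_iC_{ij}D_{ij}\zeta_j,$$

where the $\zeta_i$ are independent multipliers with mean zero and variance one. The *wild bootstrap test* rejects when $S_n$ exceeds the conditional $(1-\alpha)$th quantile of $S_n^*$.

**Proposition 4.** *Suppose that $\varphi$ is positive semidefinite and $h(k)\le\bar h$. The test that rejects when*

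$$S_n>8\bar h/\sqrt\alpha \tag{8}$$

*has size at most $\alpha$. If $n\,\mathrm{KCMD}(k)\ge C\bar h$, then both this test and the wild bootstrap test have power at least $1-\beta$.*

## 3. Tests against monotone alternatives

In this section $\varepsilon_0\in(0,1/2]$ is an absolute constant. All lower bounds already hold for binary responses.

### 3.1. Gaussian vectors

**Theorem 1.** *Let $2e^{-p/7}\le\varepsilon\le\varepsilon_0$. For every $P\in\mathcal P_\kappa$,*

$$\frac{c\,p^{3/2}}{\varepsilon^2\log p}\le n^*(\varepsilon;\mathcal M_\kappa,\{P\})\le n^*(\varepsilon;\mathcal M_\kappa,\mathcal P_\kappa)\le\frac{C\,p^{3/2}}{\varepsilon^2\log p}.$$

*Test (8), with any of the kernels (3) and $\bar h=Cs_k$, attains the upper bound. The wild bootstrap test has power at least $1-\beta$ at the same sample size. The lower bound holds for all $p\ge2$ and $0<\varepsilon\le\varepsilon_0$.*

Thus no test improves on the MDD and KCMD tests by more than a constant factor, even if it knows the law of $X$ and has unlimited computing time.

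**Corollary 1.** *Let $X\sim N(0,I_p)$, $p\ge2$ and $0<\varepsilon\le\varepsilon_0$. Suppose that a test is unchanged when all $X_i$ are multiplied by the same orthogonal matrix. If it detects $\mathcal M_\uparrow$ at distance $\varepsilon$, then $n\ge cp^{3/2}/(\varepsilon^2\log p)$.*

### 3.2. Independent coordinates with unknown marginals

Let $\mathcal P_{\rm ind}$ be the set of all laws on $\mathbb R^p$ with independent coordinates. No moments or densities are required. Within each coordinate, ties are broken by auxiliary independent uniform variables.

**Algorithm 1** (Rank score test).

1. Set aside $N=2^J\lceil12\log\{8pJ/\min(\alpha,\beta)\}\rceil$ observations. For $l\le J$, let $q^+_{jl}$ and $q^-_{jl}$ be the $(2^{-l}N)$th largest and smallest of their $j$th coordinates.
2. Put $g_j(x)=\sum_{l\le J}\{I(x_j>q^+_{jl})-I(x_j<q^-_{jl})\}$ and $k_g(x,x')=\sum_jg_j(x)g_j(x')$.
3. On the remaining $n$ observations, compute $S_n$ with the kernel $k_g$. Reject if $S_n>C\sqrt p$.
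4. Against $\mathcal M_\uparrow$, also reject if the sample covariance $L_n$ of $Y$ and $\sum_jg_j(X)$ exceeds $C\sqrt{p/n}$.

**Theorem 2.** *For all $p\ge2$ and $0<\varepsilon\le\varepsilon_0$,*

$$n^*(\varepsilon;\mathcal M_\pm,\mathcal P_{\rm ind})\asymp\frac{p^{3/2}}{\varepsilon^2\log^2p},\qquad n^*(\varepsilon;\mathcal M_\uparrow,\mathcal P_{\rm ind})\asymp\frac{p}{\varepsilon^2\log^2p}.$$

*Algorithm 1 attains both upper bounds. The lower bounds hold for every single law in $\mathcal P_{\rm ind}$ with continuous marginals.*

Not knowing the marginals therefore costs only a constant factor. Not knowing the $p$ directions costs a factor $\sqrt p$, and for Gaussian predictors not knowing the axes costs a further factor $\log p$.

### 3.3. Functional data

**Theorem 3.** *Let $P$ be the law of a Gaussian process on $[0,1]$ with continuous paths that is not deterministic. Let $r$ be given by (6), and let $0<\varepsilon<1/2$.*

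(i) *If $r>0$, then*

$$c\,\varepsilon^{-2}\le n^*(\varepsilon;\mathcal M_\uparrow,\{P\})\le C\,r^{-2}\varepsilon^{-2}.$$

*Test (8) with the distance kernel and $\bar h=h(k_d)$ detects $\mathcal M_\uparrow$ at distance $\varepsilon$ once $n\ge C_X\varepsilon^{-2}$, where $C_X$ depends only on $P,\alpha,\beta$. The wild bootstrap FMDD test has power at least $1-\beta$ at the same sample size.*

(ii) *If $r=0$, then $n^*(\varepsilon;\mathcal M_\uparrow,\{P\})=\infty$.*

There are no intermediate rates. Whenever any test is uniformly consistent, the FMDD attains the parametric rate, and its bootstrap version needs neither a tuning parameter nor the law of $X$.

**Remark 1.** If the covariance function is nonnegative and $\sigma(t)>0$ on $[0,1]$, then $r>0$. Indeed, if $[0,1]$ is split into $M$ intervals within which all correlations exceed $1/2$, then $r^2\ge1/(2M)$. This covers the Ornstein–Uhlenbeck process, and Brownian motion or the Brownian bridge observed on a compact subinterval of $(0,1)$. On the whole of $[0,1]$ the last two have $r=0$, because $\xi_s$ and $\xi_t$ become uncorrelated as $s/t\to0$. Curves centered to have integral zero also have $r=0$.

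**Remark 2.** The factor $r^{-2}$ cannot be improved in general. Let $X(0)=0$ and $X(1/j)=2^{-j}\{rW+(1-r^2)^{1/2}Z_j\}$, with $W,Z_1,Z_2,\ldots$ independent standard normal, and interpolate linearly. The quantity (6) equals $r^2$. The functions $2\varepsilon\,\mathrm{sign}\,X(1/j)$ have pairwise inner products at most $4\varepsilon^2r^2$. Lemma A.2 below, with a uniform prior on arbitrarily many of them, gives $n^*\ge cr^{-2}\varepsilon^{-2}$.

### 3.4. The choice of kernel

In the setting of Theorem 1, the three usual kernels are equally good up to constants. They can differ for very weak signals located in the tails. Let $X\sim N(0,1)$ and $k(x,x')=K(|x-x'|)$, with $K$ continuous and vanishing at infinity. Take

$$m(x)=\frac12+\delta\sum_{l=1}^M\frac{I(x>lL)-I(x<-lL)}{1-\Phi(lL)},$$

with $\delta$ so small that $0\le m\le1$. Then $\Delta=2M\delta$. As $L\to\infty$, the $2M$ tail laws concentrate at mutually distant points, so $\mathrm{KCMD}(k)/\Delta^2\to K(0)/(2M)$. Since $M$ is arbitrary, the bound of Proposition 3 fails for the Gaussian and Laplace kernels. In this respect the distance kernel is strictly better for monotone relationships.

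When the observed coordinates are independent and meaningful, Theorem 2 favors $k_g$. This kernel is not characteristic, but one may add to it any characteristic kernel bounded by one. Doing so cannot decrease the KCMD and increases $h$ by at most one, so Theorem 2 remains valid.

## 4. Discussion

Monotonicity alone makes conditional mean dependence detectable from polynomially many observations in the settings above, although the regression function cannot be estimated from that many. The results say when the usual distance and kernel tests are optimal for this task and how to improve them when they are not.

Several limitations remain. The response is scalar, the constants are not sharp, and we report no simulations. The size guarantees refer to the explicit critical values in (8) and Algorithm 1. For the wild bootstrap we prove only power bounds; its asymptotic size for a fixed law is treated by Lee et al. (2020) and Lai et al. (2021). For dependent coordinates and the class $\mathcal M_\pm$, we have only the Gaussian upper bound of Theorem 1. The sharp order there is open, as is a version of Theorem 3 for non-Gaussian processes.

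## Appendix A

We use the following published results.

**(F1)** (Talagrand, 1994.) Let $A$ be a subset of a finite cube $\{0,1\}^d$ with the uniform measure, and let $\iota_i$ be the probability that flipping bit $i$ changes membership in $A$. Then $\mathrm{var}(I_A)\le C\sum_i\iota_i/\log(e/\iota_i)$, with $C$ absolute.

**(F2)** (Nelson, 1973.) For a centered Gaussian vector $W$, let $P_tf(x)=Ef\{e^{-t}x+(1-e^{-2t})^{1/2}W\}$. Then $\|P_tf\|_2\le\|f\|_{1+e^{-2t}}$, with norms taken under the law of $W$.

**(F3)** (Borell, 1975.) Let $\nu$ be a centered Gaussian measure on a separable Banach space, with Cameron–Martin unit ball $\mathcal K$. If Borel sets satisfy $A+\rho\mathcal K\subset A'$, then $\Phi^{-1}\{\nu(A')\}\ge\Phi^{-1}\{\nu(A)\}+\rho$.

**(F4)** (McDiarmid, 1989.) If $V$ is a function of independent variables that changes by at most $c_i$ when the $i$th variable changes, then $Ee^{s(V-EV)}\le\exp(s^2\sum_ic_i^2/8)$.

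Write $\omega(A)=\min\{\mathrm{pr}(A),1-\mathrm{pr}(A)\}$ and $A_t=\{m>t\}$. For square integrable $g$,

$$\mathrm{cov}(m,g)=\int\mathrm{cov}(I_{A_t},g)\,dt,\qquad\int\omega(A_t)\,dt=E|m-\mathrm{median}(m)|\ge\Delta/2. \tag{A.1}$$

The next lemma uses the nesting of the level sets to show that many of them share an influential coordinate.

**Lemma A.1.** *Let $\mathrm{var}(g_j)\le v$ with $v\ge1$, and let $0<\delta\le1$. Suppose that $b_j(t)=\mathrm{cov}(I_{A_t},g_j)\ge0$ for all $j,t$, and that $\sum_jb_j(t)\ge L\omega(A_t)$ whenever $\max_jb_j(t)<\delta$. Then*

$$\sum_j\mathrm{cov}(m,g_j)\ge L\Delta/4\qquad\text{or}\qquad\max_j\mathrm{cov}(m,g_j)\ge\delta^3\Delta/(20v).$$

**Proof.** Let $T=\{t:\max_jb_j(t)\ge\delta\}$. If $\int_{T^c}\omega(A_t)dt\ge\Delta/4$, the first inequality follows from (A.1). Otherwise $T$ has Lebesgue measure at least $\Delta/2$, because $\omega\le1/2$.

Split $[0,1]$ into at most $5v/\delta^2$ intervals of length at most $\delta^2/(4v)$, and group the points of $T$ by the interval containing $\mathrm{pr}(A_t)$. Some group has measure at least $\delta^2\Delta/(10v)$. Choose $t_0$ in it and $j$ with $b_j(t_0)\ge\delta$. The sets are nested, so for every $t$ in the group $A_t$ and $A_{t_0}$ differ by a set of probability at most $\delta^2/(4v)$. By Cauchy–Schwarz, $b_j(t)\ge\delta/2$. Integrating over the group gives the second inequality. □

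**Proof of Proposition 1.** By translation, assume $EX=0$.

*Step 1: increasing sets.* Let $W=BX$, $\Gamma=B\Sigma B^{\mathrm T}$ and $g_j=(\Gamma^{-1}W)_j$, so that $\mathrm{var}(g_j)\le\kappa$. Let $f$ be the indicator of an increasing set $A$, and put $b_j=E\{f(W)g_j\}$. The function $u=\partial_jP_{t/2}f$ is nonnegative. Gaussian integration by parts gives

$$Eu=e^{-t/2}b_j,\qquad u\le M_t:=\{\kappa/(1-e^{-t})\}^{1/2}.$$

In particular $b_j\ge0$. Suppose that $\max_jb_j<\delta:=p^{-1/24}$, and put $q=1+e^{-t}$. Since $\partial_jP_tf=e^{-t/2}P_{t/2}u$ and $M_t\ge1$, (F2) yields

$$\|\partial_jP_tf\|_2^2\le e^{-t}(M_t^{q-1}b_j)^{2/q}\le e^{-t}M_tb_j\,\delta^{2/q-1}.$$

We have $\mathrm{var}(f)=2\int_0^\infty E(\nabla P_tf)^{\mathrm T}\Gamma(\nabla P_tf)\,dt$ and $\Gamma\preceq I$. Substituting $y=1-e^{-t}$, for which $2/q-1\ge y/2$, we obtain

$$\frac{\omega(A)}2\le\mathrm{var}(f)\le2\sqrt\kappa\sum_jb_j\int_0^1y^{-1/2}\delta^{y/2}dy\le\frac{C\sum_jb_j}{\sqrt{\log p}}.$$

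*Step 2: the covariance.* Lemma A.1 now applies with $L=c\sqrt{\log p}$. In either of its cases, the vector $b=\Gamma^{-1}\mathrm{cov}(W,Y)$ satisfies $\|b\|^2\ge c\Delta^2(\log p)/p$. For $a=\mathrm{cov}(X,Y)$ we have $a^{\mathrm T}\Sigma^{-1}a=b^{\mathrm T}\Gamma b$. Hence $\|a\|^2\ge\kappa^{-2}\|b\|^2$, which is the first assertion.

*Step 3: Gaussian kernels.* Let $k_t(x,x')=e^{-t\|x-x'\|^2}$ with $1/(\theta p)\le t\le2\theta/p$. Put $f=m-\mu$ and $w(x)=e^{-t\|x\|^2}$. Let $E_t$ denote expectation under the law with density $w/Ew$ relative to that of $X$. This law is $N(0,\Sigma_t)$, where $\Sigma_t=(\Sigma^{-1}+2tI)^{-1}$ lies between $\Sigma/(1+2t)$ and $\Sigma$. So Step 2 applies to it, with $\kappa(1+4\theta)$ in place of $\kappa$.

Expand $k_t=w(x)w(x')e^{2t\langle x,x'\rangle}$ in powers of $\langle x,x'\rangle$. Every term contributes a nonnegative amount to the KCMD, and the first two give

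$$\mathrm{KCMD}(k_t)\ge(Ew)^2\big[(E_tf)^2+2t\|E_t(fX)\|^2\big].$$

By Jensen's inequality $Ew\ge e^{-tp}\ge c$. Also $|f|\le1$ and $\mathrm{pr}(\|X\|^2>2p)\le e^{-p/7}$, so

$$E_t|f|\ge e^{-2tp}(\Delta-e^{-p/7})\ge c\Delta.$$

Thus either $|E_tf|\ge c\Delta$ or $E_t|f-E_tf|\ge c\Delta$. Using Step 2 in the second case, we get in both cases

$$\mathrm{KCMD}(k_t)\ge c\Delta^2(\log p)/p^2. \tag{A.2}$$

*Step 4: the null scale.* Apply the Gaussian Poincaré inequality in each argument. Since $\Sigma\preceq I$, this gives $h(k_t)^2\le E\|\nabla_x\nabla_{x'}k_t\|_{HS}^2$ for every $t>0$. With $z=x-x'$,

$$\|\nabla_x\nabla_{x'}k_t\|_{HS}\le(2t\sqrt p+4t^2\|z\|^2)e^{-t\|z\|^2}\le5t\sqrt p\,e^{-t\|z\|^2/2}.$$

As $X-X'\sim N(0,2\Sigma)$, it follows that

$$h(k_t)\le5t\sqrt p\,(1+4t/\kappa)^{-p/4}. \tag{A.3}$$

Taking $t=1/\sigma$ in (A.2) and (A.3) settles the Gaussian kernel. For the other two kernels, use

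$$-\|z\|=\frac1{2\sqrt\pi}\int_0^\infty(e^{-t\|z\|^2}-1)\frac{dt}{t^{3/2}},\qquad e^{-\|z\|/\sigma}=\frac1{2\sqrt\pi\,\sigma}\int_0^\infty e^{-t\|z\|^2-1/(4\sigma^2t)}\frac{dt}{t^{3/2}}.$$

The KCMD is linear in the kernel, vanishes for constant kernels, and is nonnegative for each $k_t$. Integrating (A.2) over $[1/p,2/p]$ gives the stated lower bounds. Minkowski's inequality and (A.3) give the bounds on $h$, because $\int_0^\infty t^{-1/2}(1+4t/\kappa)^{-p/4}dt\le Cp^{-1/2}$ for $p\ge3$. □

**Proof of Proposition 2.** The variance bound follows from (4) and Minkowski's inequality. For $u\in[0,1]$, write $\bar u=\min(u,1-u)$ and $H(u)=\sum_{l\le J}\min(\bar u,2^{-l})$. If $u\le1/2$ and $\pi\le3/4$, then

$$\mathrm{cov}\{I(U_j>1-u),I(U_j>1-\pi)\}=\min(u,\pi)\{1-\max(u,\pi)\}\ge\min(u,\pi)/4.$$

All terms of (5) are increasing in $U_j$. Using the upper thresholds when $u\le1/2$ and the lower ones otherwise, we obtain

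$$\mathrm{cov}\{I(U_j>1-u),g_j\}\ge H(u)/8. \tag{A.4}$$

Let $m$ be increasing. Applying (A.1) and (A.4) on lines in direction $j$ shows that $a_j\ge0$.

*Step 1: the extreme tails.* Put $d=2^{-J-1}$. Let $T_j$ be the conditional expectation that averages a function over $U_j\in[0,d)$ and over $U_j\in(1-d,1]$, and leaves it unchanged elsewhere. It preserves monotonicity and fixes every $g_i$.

The operator $T_j$ changes $I(U_j>1-u)$ only when $\bar u<d$. In that case the change in $L^1$ is at most $2\bar u=2H(u)/J$. By (A.4), applied to the level sets on each line, $E|m-T_jm|\le16a_j/J$. Since the $T_j$ are $L^1$ contractions, $\tilde m=T_1\cdots T_pm$ satisfies

$$E|m-\tilde m|\le16\sum_ja_j/J.$$

If $\sum_ja_j\ge J\Delta/32$, we are done. Otherwise $\Delta(\tilde m)\ge\Delta/2$. As $\mathrm{cov}(\tilde m,g_j)=a_j$, it suffices to treat $\tilde m$.

*Step 2: binary digits.* Let $A$ be a level set of $\tilde m$ and $b_j=\mathrm{cov}(I_A,g_j)$. Each section of $A$ in direction $j$ is an upper interval, and its length $u$ satisfies $\bar u=0$ or $\bar u\ge d$. Flipping the $l$th binary digit of $U_j$ changes membership in this interval with probability at most $2\min(\bar u,2^{-l})$. The sum of these bounds over all $l\ge1$ is at most $6H(u)$. By (A.4), the influences $\iota_{jl}$ of the digits therefore satisfy

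$$\sum_l\iota_{jl}\le48b_j.$$

Inequality (F1) extends to these countably many digits. To see this, approximate $A$ in measure by increasing unions of dyadic cubes, and use $\iota_{jl}\le2^{1-l}$ to pass to the limit.

If $\max_jb_j<\delta:=p^{-1/24}$, then $\iota_{jl}\le\min(1,48\delta)$, so $\log(e/\iota_{jl})\ge c\log p$. Hence (F1) gives $\sum_jb_j\ge c\,\omega(A)\log p$. Lemma A.1 yields the stated alternative.

In either case $\sum_ja_j^2\ge c\Delta^2(\log^2p)/p$. Replacing $U_j$ by $1-U_j$ turns $g_j$ into the negative of a score of the same form, so this bound extends to $\mathcal M_\pm$. □

**Proof of Proposition 3.** Assume $EX=0$, and let $\mathcal G$ be the closed linear span of the variables $X(t)$ in $L^2$.

*Step 1: a shift inequality.* Suppose that $Z\in\mathcal G$ has variance one and $\mathrm{cov}(\xi_t,Z)\ge\rho>0$ for all $t$ with $\sigma(t)>0$. We show that

$$\mathrm{cov}\{m(X),I(Z>s)\}\ge c\rho\Delta\qquad(|s|\le1). \tag{A.5}$$

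Write $X=Zb+X^\perp$, where $b(t)=E\{X(t)Z\}\ge\rho\sigma(t)$ and $X^\perp$ is independent of $Z$. Every element $v$ of the Cameron–Martin unit ball $\mathcal K$ of $X^\perp$ satisfies $|v|\le\sigma\le b/\rho$ pointwise.

For an increasing Borel set $A$, let $A^z=\{x:x+zb\in A\}$ and $q(z)=\mathrm{pr}(X^\perp\in A^z)$. Then $q$ is nondecreasing and $A^z+\rho\mathcal K\subset A^{z+1}$. By (F3),

$$\Phi^{-1}\{q(z+1)\}\ge\Phi^{-1}\{q(z)\}+\rho.$$

The derivative of $\log\Phi$ is bounded away from zero on every half-line $(-\infty,a]$. Since $\rho\le1$, it follows that $q(z+1)-q(z)\ge c\rho q(z)$ whenever $q(z)\le3/4$.

By symmetry assume that $\omega=\mathrm{pr}(X\in A)\le1/2$. Put $q_+=E\{q(Z)|Z>s\}$ and $q_-=E\{q(Z)|Z\le s\}$. Both $\omega$ and $q(s)$ lie in $[q_-,q_+]$. If $q(s)\le\omega/2$ or $q(s)\ge3/4$, then $q_+-q_-\ge\omega/2$. Otherwise

$$q_+-q_-\ge\mathrm{pr}(Z>s+1|Z>s)\{q(s+1)-q(s)\}\ge c\rho\omega.$$

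Therefore $\mathrm{cov}\{I_A,I(Z>s)\}=\Phi(s)\{1-\Phi(s)\}(q_+-q_-)\ge c\rho\omega$. Now (A.1) gives (A.5).

Let $\eta$ be the element of least norm in the closed convex hull of the $\xi_t$. Its norm is $r$, and $E(\xi_t\eta)\ge r^2$ for all $t$. So $Z=\eta/r$ satisfies (A.5) with $\rho=r$, which proves the first assertion.

*Step 2: random projections.* Let $(\lambda_j,e_j)$ be the eigenpairs of the covariance operator with $\lambda_j>0$. By Mercer's theorem, the variables $\langle X,e_j\rangle/\sqrt{\lambda_j}$ form an orthonormal basis of $\mathcal G$. Take independent standard normal $\gamma_j$, independent of the data, and put $Z_\gamma=\sum_j\gamma_j\langle X,e_j\rangle$. As a function of $\gamma$, this is a Gaussian random element of $\mathcal G$ with full support.

Given $X$ and $X'$, the difference $Z_\gamma-Z'_\gamma$ is $N(0,\|X-X'\|^2)$. Also $|z-z'|=\int\{I(z>s)-I(z'>s)\}^2ds$. Fubini's theorem gives the projection formula familiar from the energy distance (Baringhaus and Franz, 2004):

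$$\mathrm{KCMD}(k_d)=\sqrt{2\pi}\,E_\gamma\int\mathrm{cov}^2\{m(X),I(Z_\gamma>s)\}\,ds.$$

The event $\|Z_\gamma-Z\|_{\mathcal G}\le r/2$ has a positive probability $\pi_X$, which does not depend on $m$. On this event, $Z_\gamma$ has standard deviation in $[1/2,3/2]$, and its standardized version satisfies (A.5) with $\rho=r/3$. Hence $\mathrm{KCMD}(k_d)\ge c\pi_Xr^2\Delta^2$. □

**Proof of Proposition 4.** Write $e_i=Y_i-\mu$, $f=m-\mu$, $h=h(k)$ and $K=\mathrm{KCMD}(k)$. By (7), replacing $k$ by $\varphi$ and $Y_i$ by $e_i$ does not change $S_n$. By Lai et al. (2021, equations (5) and (6)), $S_n/n$ is then the U-statistic obtained by symmetrizing

$$\varphi(X_1,X_2)(e_1-e_4)(e_2-e_3).$$

This expression has mean $K$, and second moment at most $4h^2$ by (2).

Let $T_\varphi$ be the integral operator with kernel $\varphi$. The conditional mean of the symmetrized expression given $(X_1,Y_1)$ is $\{e_1T_\varphi f(X_1)+K\}/2$. Its variance $v_1$ satisfies

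$$4v_1\le\|T_\varphi f\|_2^2\le h\langle f,T_\varphi f\rangle=hK.$$

In the Hoeffding decomposition, the first-order component contributes $16v_1/n$ to the variance of $S_n/n$. The others together contribute at most $12/\{n(n-1)\}$ times the variance of the symmetrized expression. Thus

$$ES_n=nK,\qquad\mathrm{var}(S_n)\le4nhK+64h^2.$$

Chebyshev's inequality gives both assertions about (8).

Given the data, $S_n^*$ has mean zero and variance $V^*=2(n-3)^{-2}\sum_{i\ne j}C_{ij}^2D_{ij}^2$. So its $(1-\alpha)$th quantile is at most $(V^*/\alpha)^{1/2}$. By (7), (2) and Jensen's inequality, $EC_{ij}^2\le4h^2$ and $E(D_{ij}^2|X_1,\ldots,X_n)\le16$. Hence $EV^*\le Ch^2$. By Markov's inequality, the bootstrap critical value is at most $Ch$ with probability at least $1-\beta/2$. The power bound follows as before. □

For the lower bounds, write $\langle f,f'\rangle=E\{f(X)f'(X)\}$. We use Ingster's mixture method (Ingster and Suslina, 2003).

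**Lemma A.2.** *Let $f$ be a random function with $|f|\le1$, and let $f'$ be an independent copy. Suppose that, with probability at least $1-\delta$, the function $m=(1+f)/2$ belongs to $\mathcal M$ and has $\Delta(m)\ge\varepsilon$. If a test detects $\mathcal M$ at distance $\varepsilon$ from $n$ observations, then*

$$1-\alpha-\beta-\delta\le\tfrac12\big(Ee^{n\langle f,f'\rangle}-1\big)^{1/2}.$$

**Proof.** Let $Y$ be Bernoulli with conditional mean $m(X)$, and take $f=0$ as the null law. The likelihood ratio of the mixture is $E_f\prod_i\{1+(2Y_i-1)f(X_i)\}$. Its second moment under the null is $E(1+\langle f,f'\rangle)^n\le Ee^{n\langle f,f'\rangle}$. The right side of the claim therefore bounds the total variation distance between the mixture and the null. The test shows that this distance is at least the left side. □

Taking $f=2\varepsilon\,\mathrm{sign}(Z)$, with $Z$ an increasing standard normal function of $X$, shows in all our settings that

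$$n^*\ge c\varepsilon^{-2}. \tag{A.6}$$

The next lemma constructs monotone functions of constant size that are as hard to detect as a small additive function.

**Lemma A.3.** *Let $X\sim N(0,I_p)$, and let $(u,w)$ be either $(1/2,\lceil4\log_2p\rceil)$ or $(p^{-1/4},16)$. Put $\tau=\Phi^{-1}(1-u)$ and*

$$\gamma(z)=I(z>\tau)-I(z<-\tau),\qquad\ell(x)=\frac{2w}{5pu}\sum_{j=1}^p\gamma(x_j).$$

*There are an absolute constant $c_0\in(0,1]$ and, for large $p$, a random odd increasing function $f$ with $|f|\le1$, such that as $p\to\infty$:*

(a) *$E_X|f(X)|\ge c_0$ with probability tending to one;*

(b) *uniformly over orthogonal matrices $O,O'$ and $0\le s\le p^{3/2}$,*

$$E\exp\big(s\langle f\circ O,f'\circ O'\rangle\big)\le\{1+o(1)\}\exp\big(s\langle\ell\circ O,\ell\circ O'\rangle\big).$$

**Proof.** *Construction.* Let $M=u^{-w}$, an integer that is at least $p^4$. Draw $M$ independent uniform $w$-element subsets of $\{1,\ldots,p\}$. Say that $x$ *covers* a subset if $x_j>\tau$ for every $j$ in it. Let $F_0(x)$ be the indicator that $x$ covers at least one of the $M$ subsets. With $V(x)=\#\{j:x_j>\tau\}$, the mean of $F_0(x)$ is $\psi\{V(x)\}$, where

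$$\psi(v)=1-\{1-\pi(v)\}^M,\qquad\pi(v)=\binom vw\Big/\binom pw.$$

Let $\mathcal I$ be the set of integers within $pu/w$ of $pu$. We have $\{(v-w)/p\}^w\le\pi(v)\le(v/p)^w$ for $v\ge w$. So, for large $p$,

$$1/16\le M\pi(v)\le e\qquad(v\in\mathcal I). \tag{A.7}$$

If $v$ and $v+1$ belong to $\mathcal I$, then

$$0\le\psi(v+1)-\psi(v)\le M\pi(v+1)\frac w{v+1}\le\Lambda:=\frac{4w}{pu}.$$

Let $\tilde V(x)$ be the point of $\mathcal I$ nearest to $V(x)$, and define

$$F=F_0-\psi(\tilde V)+\Lambda(\tilde V-pu),\qquad f(x)=\{F(x)-F(-x)\}/10.$$

The function $\Lambda v-\psi(v)$ is nondecreasing on $\mathcal I$, so $F$ is increasing. Also $|F|\le5$. Thus $f$ is odd, increasing and bounded by one.

Call $x$ *typical* if $V(x)$ and $V(-x)$ both lie in $\mathcal I$. By Chernoff's bound, $X$ is typical except with probability $4\exp\{-pu/(3w^2)\}$, which is smaller than any power of $p$. At a typical point, the mean of $f(x)$ over the subsets is exactly $\ell(x)$.

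A given subset is covered by $X$ with probability $1/M$. Replacing one subset therefore changes $f$ by at most $1/M$ in $L^1$.

*Proof of* (a). Fix a typical $x$ and put $\pi_\pm=\pi\{V(\pm x)\}$. No subset is covered by both $x$ and $-x$. So $F_0(x)-F_0(-x)$ equals $1$ with probability at least $M\pi_+(1-\pi_+-\pi_-)^{M-1}$, which is at least an absolute constant by (A.7). The same holds for the value $-1$.

The remaining terms of $f(x)$ do not depend on the subsets, so the mean of $|f(x)|$ is at least an absolute constant. The same is then true of the mean of $E_X|f(X)|$. By (F4), this last quantity deviates from its mean by $O_p(M^{-1/2})$.

*Proof of* (b). The inner product $\langle f\circ O,f'\circ O'\rangle$ is a function of $2M$ independent subsets, with differences bounded by $1/M$. Its mean differs from $\langle\ell\circ O,\ell\circ O'\rangle$ only through the event that $OX$ or $O'X$ is not typical. Since $|\ell|\le p$ for large $p$, this difference is $o(p^{-2})$, uniformly in $O$ and $O'$. By (F4), the additional factor in the exponential moment is at most $\exp\{s^2/(4M)\}\le\exp\{1/(4p)\}$. □

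Set $\varepsilon_0=c_0/2$. In the next two proofs we apply Lemma A.2 to $\eta f\circ O$, where $\eta=2\varepsilon/c_0\le1$ and $O$ is a random orthogonal matrix independent of $f$. The corresponding regression function has $\Delta=\eta E_X|f|/2$. By Lemma A.3(a), this is at least $\varepsilon$ with probability tending to one. Put

$$s=n\eta^2,\qquad G(s)=E\exp\big(s\langle\ell\circ O,\ell\circ O'\rangle\big).$$

By Lemma A.3(b), detection is impossible for large $p$ if $s\le p^{3/2}$ and $G(s)\le1+(1-\alpha-\beta)^2$. For bounded $p$, the claimed lower bounds follow from (A.6).

**Proof of Theorem 1.** The upper bound and the bootstrap statement follow from Propositions 1 and 4.

For the lower bound, work with $\Sigma^{-1/2}(X-\xi)$. This is legitimate because $B=O\Sigma^{-1/2}$ is allowed in $\mathcal M_\kappa$. Take $(u,w)=(p^{-1/4},16)$, and let $O$ be Haar distributed. Then $Q=OO'^{\mathrm T}$ is Haar distributed too.

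Let $\hat\gamma_k$ be the coefficients of $\gamma$ in the orthonormal Hermite basis. They vanish for even $k$, and $\sum_k\hat\gamma_k^2=2u$. The normal hazard rate at $\tau$ is at most $\tau+1$, and $\tau^2\le2\log(1/u)$. Hence $\hat\gamma_1^2=4\Phi'(\tau)^2\le Cu^2\log p$. By Mehler's formula,

$$\langle\ell\circ O,\ell\circ O'\rangle=\Big(\frac{2w}{5pu}\Big)^2\sum_{i,j}\sum_{k\text{ odd}}\hat\gamma_k^2Q_{ij}^k=A+\sum_iR_i,$$

where $A$ collects the terms with $k=1$, and $R_i$ the terms with $k\ge3$ in row $i$.

Let $\vartheta$ be uniform on the unit sphere of $\mathbb R^p$. It satisfies $Ee^{a\vartheta_1}\le e^{a^2/(2p)}$, and consequently $Ee^{p\vartheta_1^2/4}\le\sqrt2$. Since $\sum_{i,j}Q_{ij}$ is distributed as $p\vartheta_1$,

$$Ee^{2sA}\le\exp(Cs^2p^{-3}\log^2p).$$

Each row of $Q$ has norm one, so $|R_i|\le C(p^2u)^{-1}\max_j|Q_{ij}|$. Changing the sign of row $i$ preserves the law of $Q$ and changes only the sign of $R_i$. Average over these signs, and then use convexity over the $p$ rows. For $s\le p^{3/2}$ and large $p$, this gives

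$$Ee^{2s\sum_iR_i}\le Ee^{2s^2\sum_iR_i^2}\le E\exp\big(C\sqrt p\max_j\vartheta_j^2\big)\le\big(\sqrt2\,p\big)^{4C/\sqrt p}=1+o(1).$$

The last inequality is Jensen's, together with $E\exp(p\max_j\vartheta_j^2/4)\le\sqrt2\,p$.

By Cauchy–Schwarz, $G(s)\le\{1+o(1)\}\exp(Cs^2p^{-3}\log^2p)$. Detection is therefore impossible when $s\le cp^{3/2}/\log p$. □

**Proof of Corollary 1.** An invariant test has the same power under the laws of $(X,Y)$ and $(OX,Y)$. If it detects $\mathcal M_\uparrow$, it thus detects every $m_0(Ox)$ with $m_0$ increasing and $O$ orthogonal. This is the class $\mathcal M_\kappa$ with $\kappa=1$, and Theorem 1 applies. □

**Proof of Theorem 2.** *Lower bounds.* Increasing transformations of the coordinates reduce any continuous marginals to standard normal ones. Take $(u,w)=(1/2,\lceil4\log_2p\rceil)$, so that $\ell(x)=\{4w/(5p)\}\sum_j\mathrm{sign}(x_j)$.

For $\mathcal M_\uparrow$, take $O=I$. Then $G(s)\le\exp(sw^2/p)$, and detection requires $s\ge cp/\log^2p$.

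For $\mathcal M_\pm$, let $O$ be diagonal with independent uniform signs. Then $G(s)\le\cosh^p(sw^2/p^2)\le\exp\{s^2w^4/(2p^3)\}$, and detection requires $s\ge cp^{3/2}/\log^2p$.

*Upper bounds.* Let $F_j$ be the distribution function of the $j$th coordinate of $X$, and let $U_j$ be its randomized probability integral transform, formed with the tie-breaking variable. Then $U$ is uniform on $[0,1]^p$, and the $j$th coordinate of $X$ equals $F_j^{-1}(U_j)$. Passing from $X$ to $U$ preserves (2), $\Delta$ and monotonicity. Almost surely it also preserves the comparisons made in Algorithm 1.

The scores thus have the form (5), and each $\pi^\pm_{jl}$ is distributed as the $(2^{-l}N)$th smallest of $N$ uniform variables. By Chernoff's bound, (4) fails with probability at most

$$4pJ\exp(-2^{-J}N/12)\le\min(\alpha,\beta)/2.$$

Condition on reference observations for which (4) holds. Independence of the coordinates gives

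$$\mathrm{KCMD}(k_g)=\sum_ja_j^2,\qquad h(k_g)^2=\sum_j\mathrm{var}^2(g_j)\le Cp.$$

The statistic $L_n$ is a U-statistic of order two with mean $\sum_ja_j$. By (2), $\mathrm{var}(L_n)\le4\,\mathrm{var}(\sum_jg_j)/n\le Cp/n$. Proposition 4 and Chebyshev's inequality let us choose the two thresholds so that each rule has conditional size at most $\alpha/4$.

For $m\in\mathcal M_\pm$, Propositions 2 and 4 give conditional power at least $1-\beta/2$ once $n\ge Cp^{3/2}/(\varepsilon^2\log^2p)$.

For $m\in\mathcal M_\uparrow$, consider the two cases of Proposition 2. In the first, $L_n$ has this power once $n\ge Cp/(\varepsilon^2\log^2p)$. In the second, $\sum_ja_j^2\ge c\varepsilon^2p^{-1/4}$, and $S_n$ has this power once $n\ge Cp^{3/4}/\varepsilon^2$. Both $p^{3/4}$ and $N$ are at most $Cp/\log^2p$, which completes the proof. □

**Proof of Theorem 3.** Assume $EX=0$.

(i) The lower bound is (A.6). With $Z$ as in Proposition 3, the sample covariance of $Y$ and $I(Z>0)$ has variance at most $1/n$. Its mean is zero under $H_0$ and at least $cr\varepsilon$ under the alternative. Chebyshev's inequality gives the upper bound. The statements about the FMDD follow from Propositions 3 and 4, since $h(k_d)^2\le E\|X-X'\|^2<\infty$.

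(ii) We claim that, for every $M$ and $\delta>0$, there are increasing functions $f_1,\ldots,f_M$ with

$$|f_i|\le1,\qquad E|f_i-Ef_i|\ge2\varepsilon,\qquad|\langle f_i,f_j\rangle|\le\delta\quad(i\ne j).$$

The uniform prior on them has $Ee^{n\langle f,f'\rangle}\le e^n/M+e^{n\delta}$. For any fixed $n$ this can be made arbitrarily close to one, so the claim and Lemma A.2 prove (ii).

Let $\mathcal W$ be the weak closure of the set of all $\xi_t$ in the separable Hilbert space $\mathcal G$, and let $\mathcal C$ be its closed convex hull. Both sets are weakly compact, and $0\in\mathcal C$ because $r=0$.

Suppose first that $0\in\mathcal W$. Then some sequence $\xi_{t_i}$ converges weakly to zero. Along a subsequence, all pairwise correlations are at most $\delta$ in absolute value. The functions $f_i=\mathrm{sign}\,X(t_i)$ have the required properties, since $\langle f_i,f_j\rangle=(2/\pi)\arcsin E(\xi_{t_i}\xi_{t_j})$.

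Suppose now that $0\notin\mathcal W$. By Milman's converse to the Krein–Milman theorem, every extreme point of $\mathcal C$ lies in $\mathcal W$. So $0$ is not extreme, and $\mathcal C$ contains both $V$ and $-V$ for some $V\ne0$. Choose finite convex combinations of the $\xi_t$ with $V_k\to V$ and $V_k'\to-V$ in $L^2$. Each of them is an increasing functional of $X$. For finitely many intervals $(a_i,b_i)$, the set

$$\bigcup_i\{V_k>a_i,\ V_k'>-b_i\}$$

is therefore increasing. Its indicator converges in $L^1$ to that of $\bigcup_i\{a_i<V<b_i\}$.

It follows that the first $M$ Rademacher functions of the uniform variable $\Phi\{V/\mathrm{sd}(V)\}$ are $L^1$ limits of increasing functions with values $\pm1$. These limits are orthonormal and have mean zero. Since $2\varepsilon<1$, sufficiently close approximations have the required properties. □
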